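# Tight Bounds for Oblivious Throughput in Meshes and Expanders

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hajiaghayi, Kleinberg, Leighton and Räcke showed that on certain expanders of large girth every oblivious routing scheme loses a factor $\Omega(\frac{\log n}{\log\log n})$ in throughput. They asked whether a comparable bound holds when a central controller may also drop packets according to the routes they have drawn.

We determine the answer for the $n\times n$ mesh with unit capacities. If each packet is either delivered on its own route or dropped, the optimal competitive ratio is $\Theta(\frac{\log n}{\log\log n})$, whereas without dropping it is $\Theta(\log n)$. So the lower bound holds already in a planar graph of bounded degree, and there it cannot be improved. We also show that with $m$ fixed paths per pair and adaptive rates, the optimal ratio on the mesh is $\Theta(\frac{\log n}{\log m})$ for $\log^3 n\le m\le 2^{(\log n)^{1/3}}$.

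Finally, we show that on *every* regular expander of constant degree with unit capacities, the optimal throughput ratio without dropping is $\Theta(\frac{\log n}{\log\log n})$, while the optimal congestion ratio is $\Theta(\log n)$.

## 1 Introduction

An oblivious routing scheme fixes a distribution over paths for each source-target pair before any traffic is known. Such schemes are usually judged by their congestion, and for that measure the worst-case competitive ratio in undirected graphs is $\Theta(\log n)$ [2, 11, 15]. An overloaded network, however, discards traffic. It is therefore natural to ask how much of a feasible demand a scheme can deliver within the capacities.

Hajiaghayi, Kleinberg, Leighton and Räcke [7] formalized this question. In their model a controller sees the demands and reduces each of them, and the remaining traffic follows the oblivious scheme. They proved a lower bound of $\Omega(\log n/\log\log n)$ on vertex-transitive expanders of logarithmic girth. They also proposed a stronger controller, which sees the routes drawn by the packets and drops packets selectively, and they left lower bounds for it open.

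The stronger controller is much harder to defeat. It is no longer enough that half of a commodity's paths cross an overloaded edge, because the other half can be kept. Almost all of them must do so. Since the congestion ratio is logarithmic, one might also suspect that the factor $\log\log n$ in [7] is a loss in the proof. We show that this factor is necessary on expanders, and that it appears again, for a different reason, on the mesh with dropping.

**1.1 Related Work.** Oblivious routing goes back to Valiant and Brebner [17]. Räcke obtained a polylogarithmic congestion ratio for all undirected graphs [14] and later the optimal $O(\log n)$ [15]. Goranci et al. [5] recently achieved the same ratio with a single electrical routing. The matching lower bound holds on the mesh [2, 11]. Known schemes for the mesh send a packet through a random waypoint at every distance scale [3, 11]. Our scheme starts from this idea but skips almost all scales.

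Throughput objectives were studied in [1, 16] before the general definition in [7]. The throughput ratio is at most the congestion ratio [7, Theorem 4.1], so [15] gives $O(\log n)$ in all the models considered here. We know of no better earlier bound for the mesh in these models.

On expanders, electrical routing is $O(\log n)$-competitive [4, 8], and Florescu et al. [4] give examples on which their analysis of that scheme is tight. For arbitrary schemes on expanders, the best lower bound we know of is the one in [7].

In *semi-oblivious* routing the paths are fixed and the rates adapt. Hajiaghayi, Kleinberg and Leighton [6] proved a congestion lower bound of $\Omega(\log n/\log\log n)$ on grids, even for polynomially many paths. Zuzic, Haeupler and Roeyskoe [18] obtain small path sets by sampling from an oblivious scheme, and we borrow that idea in the appendix.

Our mesh arguments draw on the study of projections of planar Cantor sets. Random sets like ours were analyzed by Peres and Solomyak [13]. Bounding the mass on a random line by an energy integral is a classical method (see Mattila [12]), as is the second moment method for percolation on trees (see Lyons [10]).

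**1.2 Our Results.** Our main result is that the optimal throughput ratio with dropping on the $n\times n$ mesh is $\Theta(\log n/\log\log n)$. We prove it in a more general form, in which the controller may also raise the rate on a path to $\alpha$ times its oblivious share. For $1\le\alpha\le 2^{(\log n)^{1/3}}$ the optimal ratio is
$$\Theta\left(\frac{\log n}{\log(\alpha\log n)}\right).$$
Section 2 gives the lower bound and Section 3 the upper bound. The result on fixed path sets is a corollary. Section 2 also shows that without dropping the ratio on the mesh is $\Theta(\log n)$.

In Section 4 we remove the girth and symmetry assumptions from the expander bound of [7] and give a scheme that matches it. We also raise the congestion lower bound to $\Omega(\log n)$. These results hold on every regular expander of constant degree.

**1.3 Basic Definitions.** All graphs are undirected with unit capacities, all flows are fractional, and $n$ is sufficiently large. A demand matrix $D$ is *feasible* if it can be routed within the capacities, and $|D|$ is the sum of its entries. A *scheme* $\mathbf f$ gives a distribution $f_{st}$ on simple $s$-$t$ paths for every pair $s\ne t$. We write $f_{st}(e)$ for the probability that the path uses edge $e$. The *congestion ratio* of $\mathbf f$ is the largest edge load it produces on a feasible demand.

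Without dropping, the controller chooses $D'\le D$ such that $\sum_{s,t} D'_{st}f_{st}(e)\le1$ for all $e$. Let $\mathrm{val}(\mathbf f,D)$ be the largest possible $|D'|$.

With dropping and a parameter $\alpha\ge1$, the controller chooses path flows $g_{st}(P)\ge0$ that respect the capacities and satisfy
$$g_{st}(P)\le\alpha D_{st}f_{st}(P),\qquad \sum_Pg_{st}(P)\le D_{st}.$$
Let $\mathrm{val}_\alpha(\mathbf f,D)$ be the largest possible total flow. The case $\alpha=1$ is pure dropping. The *throughput ratios* $\tau(\mathbf f)$ and $\hat\tau_\alpha(\mathbf f)$ are the suprema of $|D|/\mathrm{val}$ and $|D|/\mathrm{val}_\alpha$ over feasible $D\neq0$.

For edge lengths $x\ge0$, let $\|x\|=\sum_ex_e$ and let $x(P)$ be the length of $P$. Linear programming duality gives
$$\mathrm{val}_\alpha(\mathbf f,D)=\min_{x,y\ge0}\ \|x\|+\sum_{s,t}D_{st}\Big[y_{st}+\alpha\,\mathbb E_{P\sim f_{st}}\big(1-y_{st}-x(P)\big)_+\Big],\tag{1.1}$$
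$$\mathrm{val}(\mathbf f,D)=\min_{x\ge0}\ \|x\|+\sum_{s,t}D_{st}\big(1-\mathbb E_{P\sim f_{st}}x(P)\big)_+.\tag{1.2}$$

REMARK 1.1. The ratio $\hat\tau_1$ is the model that [7, Section 5] describes in words, namely source routing followed by selective dropping. The formula given there compares flows edge by edge, which also lets the controller splice pieces of different routes together. That version has ratio 1 if the oblivious flows may contain arbitrary circulations. Our upper bound for $\hat\tau_1$ holds for both versions. Our lower bound is for the path version only.

## 2 The lower bound for the mesh

We place the sources on a random Cantor set and put obstacles at $q$ widely separated scales. Any fixed path from a source is expensive at each of these scales with constant probability, independently of the others.

Let $q,h\ge1$ be integers with $N=4^{qh}\le n/2$. Take the $N\times N$ square in the lower left corner of the mesh, and let $B$ be the column of $N$ vertices immediately to its right. The *cells of level $\ell$* are the aligned $4^\ell\times4^\ell$ subsquares of this square. Every cell of positive level independently selects 4 of its 16 children uniformly at random. The whole square is *active*, and so is every selected child of an active cell.

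Let $S$ be the set of active vertices. An active cell of side $u$ contains exactly $u$ vertices of $S$. Put $D_{st}=1/(17N)$ for $s\in S$ and $t\in B$, so that $|D|=N/17$.

THEOREM 2.1. *For $1\le\alpha\le2^{(\log n)^{1/3}}$, every scheme on the $n\times n$ mesh has $\hat\tau_\alpha(\mathbf f)=\Omega(\log n/\log(\alpha\log n))$. Every scheme also has $\tau(\mathbf f)=\Omega(\log n)$.*

We define random edge lengths $x$. For each $i=0,\dots,q-1$ and each active cell of side $u=4^{ih}$, add $1/u$ to every mesh edge in the concentric square of side $3u$. There are $N/u$ such cells for each $i$, so $\|x\|\le18qN$.

For a vertex $s$ of the square, let $A_\ell$ be its cell of level $\ell$. Level $\ell$ is *central* for $s$ if $A_{\ell-1}$ is one of the four middle children of $A_\ell$. Call $s$ *typical* if, for every $i<q$, at least $h/8$ of the levels $ih+1,\dots,(i+1)h$ are central. For a uniformly random $s$ the levels are central independently with probability $1/4$. Hence the fraction of atypical vertices is at most $qe^{-h/32}$.

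LEMMA 2.1. *Let $c=10^{-5}$, let $s$ be typical, and let $P$ be a fixed simple path from $s$ to $B$. Then*
$$\Pr[\,x(P)<cqh\mid s\in S\,]\le e^{-cq}.$$

*Proof.* All probabilities are conditioned on $s\in S$. Fix $i$, and call the cells of level $ih$ *tiles*. Let $\ell=ih+m$ be central, where $1\le m\le h$. Inside $A_\ell$, the cell $A_{\ell-1}$ is surrounded by $4^{m-1}$ concentric rings of tiles. The path leaves $A_\ell$, so it meets every ring. Choose one tile met by $P$ in each ring, and let $Y_\ell$ be the number of chosen tiles that are active.

Each chosen tile is active with probability $\frac3{15}4^{-(m-1)}$, so $\mathbb EY_\ell=1/5$. Now condition also on one chosen tile being active. A cell $r$ levels above the tiles meets at most $4^r$ rings. So at most $4^r$ chosen tiles have their smallest common cell with the given tile at that level. Each of them is active with probability at most $\frac15 4^{-(r-1)}$. Therefore
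$$\mathbb EY_\ell^2\le(1+4m/5)\,\mathbb EY_\ell\le2h\,\mathbb EY_\ell .$$

The variable $Y_\ell$ depends only on the selections made by $A_\ell$ and by cells inside $A_\ell\setminus A_{\ell-1}$. Hence all the $Y_\ell$ are independent. Let $Z_i$ be their sum over the central levels in $(ih,(i+1)h]$. Its mean $\mu$ is at least $h/40$, and $\mathbb EZ_i^2\le\mu^2+2h\mu\le81\mu^2$. The Paley–Zygmund inequality gives $\Pr[Z_i\ge h/80]\ge1/324$. By the Chernoff bound, this event occurs for at least $q/648$ values of $i$, except with probability $e^{-q/2592}$.

If a tile of side $u$ was chosen, then $P$ crosses a ring and has at least $u$ edges. It therefore has $u$ edges in the concentric square of side $3u$. So every active chosen tile contributes at least 1 to $x(P)$, and $x(P)\ge\sum_iZ_i$. Since $c\le 1/(80\cdot648)$, the lemma follows. $\square$

LEMMA 2.2. *The matrix $D$ is always feasible.*

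*Proof.* Consider the subgraph formed by the square and $B$. Let $U$ be a connected set of vertices of the square, and let $w$ be the longer side of its bounding box. Each row that meets $U$ contains an edge leaving $U$. The same is true of each column that meets $U$, unless $U$ meets all $N$ rows. Hence at least $w$ edges leave $U$.

On the other hand, $U$ is covered by four cells of side less than $4w$, so $|S\cap U|\le16w$. Summing over components and applying the max-flow min-cut theorem, we can send one unit from every source to $B$ with congestion 16. We stop each path at its first vertex in $B$, so each such vertex receives at most 16 units.

The flow is then distributed in the neighboring $N\times N$ square, whose first column is $B$. Flow that arrives in row $i$ and is meant for row $j$ follows row $i$, then the $i$th column, then row $j$. Every target receives one unit, so this phase has congestion at most 17. The two phases use different edges, and together they route $17D$. $\square$

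*Proof of Theorem 2.1.* Take $q=\lceil c^{-1}\ln(\alpha\log n)\rceil$ and $h=\lfloor\log_4(n/2)/q\rfloor=\Omega(\log^{2/3}n)$. In (1.1) use the lengths $x/(cqh)$, with $y_{st}=1$ for atypical $s$ and $y_{st}=0$ otherwise. All vertices of the square are equally likely to be in $S$, so Lemma 2.1 gives
$$\mathbb E\,\mathrm{val}_\alpha(\mathbf f,D)\le\frac{18N}{ch}+|D|\big(qe^{-h/32}+\alpha e^{-cq}\big)=O(|D|/h).$$
Some outcome of $S$ attains this bound, which proves the first statement.

For the second statement take $q=1$ and $h=\lfloor\log_4(n/2)\rfloor$, and let $\gamma=1-e^{-c}$. Given that a typical $s$ is in $S$, the $f_{st}$-measure of the paths with $x(P)\ge ch$ has expectation at least $\gamma$. It is therefore at least $\gamma/2$ with probability at least $\gamma/2$. So for some $S$, pairs of total demand $\Omega(N)$ satisfy $\mathbb E_Px(P)\ge\gamma ch/2$. Keep only these pairs, and use the lengths $2x/(\gamma ch)$ in (1.2). The value is $O(N/h)$. $\square$

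## 3 A matching scheme for the mesh

Our routes are polygons with $O(b)$ corners, where $b$ is a parameter. The analysis rests on a simple observation. If a source cannot leave cheaply in either direction along a line, then it lies between two consecutive obstacles on that line. Such a gap has a definite length, so it is charged essentially at one scale only.

Let $k=\lceil\log_2 n\rceil$, and let $1\le b\le k^{1/3}$ be an integer. Identify the mesh with $\{0,\dots,n-1\}^2$. A polygon in the plane defines a walk in $\mathbb Z^2$, through the centers of the unit squares that it visits (ties will have probability zero). Repeated reflection in the sides of the mesh folds this walk into the mesh, and erasing loops gives a simple path. So it suffices to describe a random polygon from $s$ to $t$.

Let $r_j=2^{j-1}$, and let $B_j(z)$ be the open disc of radius $r_j$ around $z$. A *band* is an interval $(i,j)$ with integer endpoints $0\le i<j$. Let $K$ be the least power of two with $K\ge k+2$. The *dyadic* bands are those obtained from $(0,K)$ by repeated halving. A *plan* is a partition of $(0,K)$ into at most $3b$ dyadic bands. Plans correspond to binary trees, so there are at most $4^{3b}$ of them.

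A *hook* between points $u$ and $v$ is the following random polygon. With probability $1/2$ it is the segment $uv$. Otherwise we draw half-lines from $u$ and $v$ in independent uniform directions and follow them to their intersection. If they do not meet, we use the segment.

The scheme $\mathbf f^b$ makes the following independent choices.

1. Let $J^+$ be the least multiple of $b$ with $r_{J^+}\ge|s-t|$. Choose $J\in\{J^+-b,J^+\}$ and a plan uniformly. Let $0=j_0<\dots<j_m=J$ be the band endpoints of the plan that are smaller than $J$, followed by $J$.
2. Choose $p_l\in B_{j_l}(s)$ and $p'_l\in B_{j_l}(t)$ uniformly. The polygon begins with $s,p_0,\dots,p_m$ and ends with $p'_m,\dots,p'_0,t$.
3. With probability $1/2$, join $p_m$ to $p'_m$ by a hook. Otherwise choose $v,v'\in B_{J+b+2}(s)$ uniformly, and use a hook from $p_m$ to $v$, the segment $vv'$, and a hook from $v'$ to $p'_m$.

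THEOREM 3.1. *For $1\le\alpha\le2^{(\log n)^{1/3}}$ there is a $b$ with $\hat\tau_\alpha(\mathbf f^b)=O(\log n/\log(\alpha\log n))$.*

The theorem follows from the next lemma.

LEMMA 3.1. *There is an absolute constant $C$ with the following property. For every feasible $D$ and all lengths $x\ge0$, the pairs with*
$$\Pr_{P\sim f^b_{st}}[\,x(P)\le1/2\,]<2^{-Cb}$$
*have total demand $O(\|x\|k/b)$.*

*Proof of Theorem 3.1.* We may assume $C\ge1$. Take $b=\lfloor\log_2(\alpha\log n)/(2C)\rfloor$ and $\delta=2^{-Cb}$. Then $1\le b\le k^{1/3}$ and $\alpha\delta\ge(\log n)^{-1/2}$.

Consider any $x,y$ in (1.1). Either $\|x\|=\Omega(|D|b/k)$, or half of the demand belongs to pairs with $\Pr[x(P)\le1/2]\ge\delta$. For such a pair the bracket in (1.1) is at least
$$y_{st}+\alpha\delta\,(1/2-y_{st})_+\ge\tfrac12\min(1,\alpha\delta)=\Omega(b/k).$$
In both cases the dual value is $\Omega(|D|b/k)$. $\square$

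We now prepare the proof of Lemma 3.1. Fix $x$, and fix a routing of $D$ within the capacities. We call its paths *flow paths*, and write $w(Q)$ for the weight of a flow path $Q$ and $\operatorname{diam}Q$ for its Euclidean diameter. We use the following fact repeatedly.

(F) *For $r\ge1/2$, the flow paths of diameter $\Omega(r)$ that have a vertex in a given disc of radius $O(r)$ have total weight $O(r)$.*

Indeed, each of them uses $\Omega(r)$ of the $O(r^2)$ edges near the disc.

We replace $x$ by a density in the plane. Give every edge of $\mathbb Z^2$ within distance $1000n$ of the origin the length of its folded image. Let $\xi(z)$ be the sum of the lengths of those edges whose midpoints are within distance 2 of $z$. Then $X=\int\xi=O(\|x\|)$. All polygons whose cost we bound below stay within distance $400n$ of the origin.

The *cost* of a segment is the $x$-length of its walk. It is at most $\int_\sigma\xi$ for any segment $\sigma$ of length at least 1 that contains it. This is because the walk uses each edge of $\mathbb Z^2$ at most once, and only if the segment passes within distance $1/2$ of its midpoint.

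Put $T=1/(40b)$. A *ray* is a segment starting at a given point, and it is *light* if the integral of $\xi$ along it is at most $T$. A point is *$j$-blocked* if fewer than $2/5$ of its rays of length $2r_j$ are light. A $j$-blocked point is also $(j+1)$-blocked.

Let $\mathrm{top}(Q)$ be the largest $j$ with $r_j\le100\operatorname{diam}Q$. A flow path $Q$ is *bad* for the band $(i,j)$ if $i\le\mathrm{top}(Q)$ and, for some vertex $z$ of $Q$, more than $1/100$ of $B_i(z)$ is $\min(j,\mathrm{top}(Q))$-blocked. Let $W(i,j)$ be the total weight of these paths.

LEMMA 3.2. *For any family of non-overlapping bands of the same length $\ell$, we have $\sum W(i,j)=O(\ell X/T)$.*

*Proof.* Parametrize lines by a direction $\theta$, uniform in $[0,\pi)$, and an offset with Lebesgue measure. On each line mark the points at which the running integral of $\xi$ first reaches $T,2T,\dots$. Call the interval between two consecutive marks a *gap*. Counting the gaps on each line and integrating over lines gives a measure $\nu$ on gaps, of total mass at most $X/T$.

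If $p$ is $j$-blocked, then on more than $1/5$ of the lines through $p$ neither ray of length $2r_j$ is light. Both rays then contain a mark, so $p$ lies in a gap of length at most $4r_j$.

Fix a band $(i,j)$ of the family. For each bad path $Q$ choose a witnessing vertex $z_Q$, and let $j_Q=\min(j,\mathrm{top}(Q))$. Let $\mu_Q$ be the density that spreads mass $w(Q)$ uniformly over $B_i(z_Q)$. For $\lambda\ge0$ put
$$\mu_\lambda=\sum_{Q:\ 4r_{j_Q}\ge\lambda}\mu_Q .$$
This density is nonincreasing in $\lambda$ and vanishes for $\lambda>4r_j$. By (F), $\mu_0=O(1/r_i)$ everywhere. Also by (F), for $r\ge r_i$ the integral of $\mu_r$ over any disc of radius $2r$ is $O(r)$.

Let $e_\theta$ be the unit vector in direction $\theta$, and let $\Phi(p,\theta)=\int_{\mathbb R}\mu_{|u|}(p+ue_\theta)\,du$. In polar coordinates,
$$\mathbb E_\theta\,\Phi(p,\theta)=\frac1\pi\int\frac{\mu_{|z-p|}(z)}{|z-p|}\,dz\le C_1\ell$$
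for a constant $C_1$. Here the disc $|z-p|\le r_i$ contributes $O(1)$, and so does each of the $\ell+2$ dyadic annuli between the radii $r_i$ and $4r_j$.

Call a triple $(Q,p,\theta)$ *counted* if $\Phi(p,\theta)\le10C_1\ell$ and $p$ lies in a gap of direction $\theta$ and length at most $4r_{j_Q}$. If $p$ is $j_Q$-blocked, Markov's inequality shows that at least $1/10$ of the directions are counted. Hence
$$\sum_Q\int\mu_Q(p)\Pr_\theta[(Q,p,\theta)\text{ is counted}]\,dp\ \ge\ W(i,j)/1000.$$

We evaluate the left side gap by gap. A gap $I$ of length $\lambda$ contributes at most $\int_I\mu_\lambda$. This is $O(\lambda/r_i)$, and it is zero if $\lambda>4r_j$. Moreover, if $I$ contributes at all, then it contains a point $p$ with $\Phi(p,\theta)\le10C_1\ell$. All of $I$ is within distance $\lambda$ of $p$, so $\int_I\mu_\lambda\le\Phi(p,\theta)$. Thus $W(i,j)=O(\int\kappa_{ij}\,d\nu)$, where
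$$\kappa_{ij}(\lambda)=\begin{cases}\lambda/r_i&\text{if }\lambda\le4r_i,\\ \ell&\text{if }4r_i<\lambda\le4r_j,\\ 0&\text{otherwise.}\end{cases}$$

For a given $\lambda$, at most one band of the family falls under the second case. The bands in the first case contribute a geometric sum of at most 8. So $\sum\kappa_{ij}(\lambda)\le\ell+8$, and the lemma follows. $\square$

The next lemma uses the fact that rays in the plane cross. Call two points *linked* if the hook between them has cost at most $2T$ with probability at least $10^{-5}$. A point is linked to every point on one of its light rays of length at least 1.

LEMMA 3.3. *Suppose that three distinct points are not $j$-blocked and have pairwise distances at most $2r_j/15$. Then two of them are linked.*

*Proof.* The three sets of light directions each cover at least $2/5$ of the circle. So two of the points, say $u$ and $v$, share at least $1/15$ of the circle. A shared set covering $1/30$ of the circle points to one side of the line $uv$. Order these directions by their angle with $v-u$, and divide them into three consecutive parts of equal measure.

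With probability at least $\frac12\cdot90^{-2}$, the hook uses half-lines with a direction from the first part at $u$ and from the last part at $v$. These half-lines meet at an angle of at least $\pi/45$. Their intersection is therefore within distance $|u-v|/\sin(\pi/45)\le15|u-v|$ of both points, and both legs of the hook lie on light rays. $\square$

*Proof of Lemma 3.1.* Let $d$ satisfy $b\le2^d<2b$, and let $\varepsilon>0$ be a small constant fixed below. We discard a flow path $Q$ in each of the following four cases.

(a) $Q$ is bad for more than $b$ dyadic bands of length at most $K/2^d$. By Lemma 3.2, summed over the lengths, these bands have $\sum W=O(KX/(bT))=O(kX)$. So the discarded weight is $O(kX/b)$.

(b) $Q$ is bad for a band of length 1. The weight is $O(bX)$.

(c) $Q$ is bad for a band $(J+1,J+b+6)$, where $J$ is a multiple of $b$. These bands form at most six non-overlapping families, so the weight is $O(b^2X)$.

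(d) For some multiple $J$ of $b$ with $r_J\le\operatorname{diam}Q$, the disc of radius $8r_J$ around some vertex of $Q$ has $\xi$-mass more than $\varepsilon r_J$. For fixed $J$, tile the plane by squares of side $r_J$. Only $O(X/(\varepsilon r_J))$ squares contain such a vertex, and by (F) each accounts for weight $O(r_J)$. There are $O(k/b)$ values of $J$, so the weight is $O(kX/b)$.

Since $b^3\le k$, the total discarded weight is $O(\|x\|k/b)$. It remains to prove that $\Pr[x(P)\le1/2]\ge2^{-O(b)}$ for every pair $(s,t)$ that has a surviving flow path $Q$.

*Step 1: the scale and the plan.* We select a value of $J$ and a *chain* of vertices of $Q$. If $\operatorname{diam}Q\ge r_{J^+}$, take $J=J^+$ and let the chain be $(s,t)$. Otherwise take $J=J^+-b$ and let the chain be the vertex sequence of $Q$.

Write $\rho=r_J$. In both cases $\rho\le\operatorname{diam}Q$, so $J\le K$. Consecutive chain vertices are within distance $2\rho$, and the chain has diameter at most $\min(\operatorname{diam}Q,r_{J+b})$.

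To obtain the plan, divide $(0,K)$ into $2^d$ equal bands, and keep halving any band for which $Q$ is bad. By (a) and (b), this ends with at most $3b$ bands, and $Q$ is bad for none of them. The scheme chooses this $J$ and this plan with probability at least $\frac12 4^{-3b}$. In that case $m\le3b$, and for $l<m$ at most $1/100$ of $B_{j_l}(s)$ is $j_{l+1}$-blocked. The same holds for $t$.

Let $H=\min(\mathrm{top}(Q),J+b+6)$, and call a point *open* if it is not $H$-blocked. By (c), for every chain vertex $z$ at least $99/100$ of $B_{J+1}(z)$ is open. Hence at least $96/100$ of $B_J(z)$ is open. The union of the discs $B_{J+1}(z)$ has diameter at most $5\min(\operatorname{diam}Q,r_{J+b})\le2r_H/15$, so Lemma 3.3 applies to its open points.

*Step 2: leaving the endpoints.* Call $p_l$ *acceptable* if $l<m$ and it is not $j_{l+1}$-blocked, or if $l=m$ and it is open. At most $4/100$ of each disc $B_{j_l}(s)$ is unacceptable. The segment $sp_0$ stays in the unit square of $s$ and costs nothing.

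Suppose $p_l$ is acceptable and $l<m$. Its light rays cover $2/5$ of the disc of radius $r_{j_{l+1}}/2$ around it. That disc lies in $B_{j_{l+1}}(s)$ and has a quarter of its area. So with probability at least $\frac1{10}-\frac4{100}>\frac1{20}$, the point $p_{l+1}$ is acceptable and the segment to it costs at most $T$.

The same argument applies at $t$. With probability at least $20^{-2(3b+1)}$ we therefore reach open points $p=p_m$ and $p'=p'_m$ at total cost at most $6bT$. Fix such an outcome.

*Step 3: joining the two halves.* If $p$ and $p'$ are linked, a single hook joins them at cost at most $2T$ with constant probability. Otherwise, by Lemma 3.3, every open point of the discs $B_{J+1}(z)$ is linked to $p$ or to $p'$.

Say that a chain vertex $z$ *belongs to $p$* if at least $1/20$ of $B_{J+1}(z)$ is linked to $p$, and likewise for $p'$. Every chain vertex belongs to at least one of the two. The vertex $s$ belongs to $p$, because the light rays of $p$ cover $1/10$ of $B_{J+1}(s)$. Similarly $t$ belongs to $p'$. Hence there are consecutive chain vertices $z,z'$ such that $z$ belongs to $p$ and $z'$ belongs to $p'$.

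With probability $16^{-(b+1)}$, the points $v$ and $v'$ fall in $B_{J+1}(z)$ and $B_{J+1}(z')$. Given this, they are independent and uniform in these discs. With probability at least $1/400$ they are linked to $p$ and $p'$, respectively.

The segment $vv'$ lies on a ray of length $6\rho$ from $v$, and given $v$ the direction of this ray has bounded density. By (d), the expected cost of the segment is therefore
$$O\Big(\rho\cdot\rho^{-2}\int_{|u-z|\le8\rho}\xi(u)\,du\Big)=O(\varepsilon).$$
Fix $\varepsilon$ so that this cost exceeds $1/4$ with probability at most $1/800$. Then, with constant conditional probability, the segment and the two hooks together cost at most $1/4+4T$.

Altogether, with probability $2^{-O(b)}$ the polygon costs at most $6bT+4T+1/4\le1/2$. $\square$

Now suppose that each pair has a fixed set of at most $m$ paths, and that the controller may send any feasible flow on them, up to the demand of each pair. Define the throughput ratio as before. The following corollary is proved in the appendix.

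COROLLARY 3.1. *For $\log^3n\le m\le2^{(\log n)^{1/3}}$, the optimal throughput ratio with $m$ paths per pair on the $n\times n$ mesh is $\Theta(\log n/\log m)$.*

## 4 Tight bounds for oblivious routing in expander graphs

In this section $G$ is any $\Delta$-regular graph on $n$ vertices with edge expansion at least $\eta>0$. Both $\Delta$ and $\eta$ are constants, and hidden constants may depend on them.

Let $M$ be the matrix of the lazy random walk on $G$. By Cheeger's inequality, its nontrivial eigenvalues lie in $[0,\lambda]$ for a constant $\lambda<1$. By Leighton and Rao [9], every demand in which each vertex sends and receives at most one unit can be routed with congestion $O(\log n)$. Let $L=\Theta(\log n)$ be the largest integer with $\Delta^{L+1}\le\sqrt n$. A ball of radius $L$ has at most $\sqrt n$ vertices.

THEOREM 4.1. *The optimal congestion ratio of oblivious routing on $G$ is $\Theta(\log n)$.*

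*Proof.* The upper bound is in [15]. For an edge $e$, let $S_e$ be the set of vertices within distance $L$ of an endpoint of $e$. Let $D^e$ send $1/n$ from each $s\in S_e$ to every other vertex.

This demand can be routed with constant congestion. By expansion and the max-flow min-cut theorem, the supply of $S_e$ can be spread evenly over all vertices with congestion $1/\eta$. Each vertex then holds, and is owed, at most $2/\sqrt n$. So the delivery can be completed with congestion $o(1)$.

Now fix a scheme. If $s$ and $t$ are at distance more than $L$, then each of the first $L$ edges $e$ of an $s$-$t$ path has $s\in S_e$. Therefore
$$\sum_e\sum_{s,t}D^e_{st}f_{st}(e)\ge(n-\sqrt n)L .$$
There are $\Delta n/2$ edges, so some edge $e$ has load $\Omega(L)$ under $D^e$. $\square$

THEOREM 4.2. *The minimum of $\tau(\mathbf f)$ over all schemes on $G$ is $\Theta(\log n/\log\log n)$.*

We prove the two bounds separately. As in [7], the lower bound comes from nearby pairs that are forced onto long paths. We use the spectral gap in place of girth to force them.

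LEMMA 4.1. *Every scheme on $G$ has $\tau(\mathbf f)=\Omega(\log n/\log\log n)$.*

*Proof.* We may assume $\tau(\mathbf f)\le\log n$. Fix an edge $e$ and a set of pairs with distinct sources and distinct targets. Let $\theta_1\ge\theta_2\ge\cdots$ be their positive values $f_{st}(e)$. A demand of $\Omega(1/\log n)$ on each of the first $i$ pairs is feasible, and at most $1/\theta_i$ units of it can be admitted. Hence $\theta_i=O(\log^2n/i)$ and $\sum_i\theta_i=O(\log^3n)$.

By duality for weighted bipartite matching, there are numbers $a_s(e)\ge0$ with
$$f_{st}(e)\le a_s(e)+a_t(e),\qquad\sum_sa_s(e)=O(\log^3n).$$
Put $A_s(v)=\mathbf 1[v=s]+\sum_{e\ni v}a_s(e)$. Let $\varphi_v(s)=\sqrt{A_s(v)}$ if $s$ is within distance $L$ of $v$, and $\varphi_v(s)=0$ otherwise. Let $\sigma_{st}$ be the probability that the $s$-$t$ path has at most $L$ edges, with $\sigma_{ss}=1$. We claim that
$$\sigma_{st}\le\Delta\sum_v\varphi_v(s)\varphi_v(t).\tag{4.1}$$

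We may assume that $s$ and $t$ are within distance $L$. If $A_t(s)\ge A_s(s)$ or $A_s(t)\ge A_t(t)$, then the term $v=s$ or $v=t$ is at least 1. Otherwise the set $U=\{v:A_s(v)>A_t(v)\}$ contains $s$ but not $t$. Every path with at most $L$ edges then uses an edge $uv$ with $u\in U$ and $v\notin U$, both of whose ends are within distance $L$ of $s$ and $t$. For such an edge,
$$f_{st}(uv)\le A_s(v)+A_t(u)\le\varphi_v(s)\varphi_v(t)+\varphi_u(s)\varphi_u(t).$$
Summing over these edges proves (4.1).

Each $\varphi_v$ has at most $\sqrt n$ nonzero entries and squared norm $O(\log^3n)$. So for a suitable $\ell=O(\log\log n)$,
$$\sum_{s,t}M^\ell(s,t)\sigma_{st}\le\Delta\sum_v\langle\varphi_v,M^\ell\varphi_v\rangle\le(\lambda^\ell+n^{-1/2})\,O(n\log^3n)\le n/4.$$

Let $D_{st}=M^\ell(s,t)/\ell$ if $\sigma_{st}\le1/2$, and $D_{st}=0$ otherwise. Then $|D|\ge n/(2\ell)$, and routing along the random walk shows that $D$ is feasible. Each admitted unit uses at least $L/2$ of the total capacity $\Delta n/2$. Hence $\tau(\mathbf f)\ge L/(2\Delta\ell)$. $\square$

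LEMMA 4.2. *Some scheme on $G$ has $\tau(\mathbf f)=O(\log n/\log\log n)$.*

*Proof.* Let $\ell=\lfloor\frac14\log_\Delta\log n\rfloor$. Route pairs at distance at most $\ell$ on shortest paths, and all other pairs by electrical flow. The controller may reject either class entirely, so we can treat the classes separately.

A feasible demand of the first class loads an edge by $O(\Delta^\ell)=O(\log^{1/4}n)$, because each vertex sends at most $\Delta$. Scaling this demand down suffices.

A feasible demand $D$ of the second class has $|D|=O(n/\ell)$. We claim that if $\|x\|\le c'n/\log n$ for a small constant $c'$, then pairs of total demand only $O(\|x\|)$ have expected length more than $1/2$. By (1.2), this gives $\mathrm{val}=\Omega(\min(|D|,n/\log n))=\Omega(|D|\ell/\log n)$.

The electrical potential for $(s,t)$ is $\frac1{2\Delta}\sum_{i\ge0}M^i(\mathbf 1_s-\mathbf 1_t)$. Choose $R=O(\log n)$ so that the terms with $i\ge R$ contribute at most $1/n$ to the flow on any edge. Let $\bar x(v)=\sum_{e\ni v}x_e$ and $g=\sum_{i<R}M^i\bar x$. Then
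$$\sum_ex_ef_{st}(e)\le g(s)+g(t)+\|x\|/n.$$

The average of $g$ is $2R\|x\|/n\le1/20$. So $\psi=\min\{(g-\frac1{10})_+,\frac1{10}\}$ vanishes on at least half of the vertices. Moreover, $\psi$ is a nondecreasing 1-Lipschitz function of $g$, and $(I-M)g\le\bar x$. Therefore
$$\tfrac{1-\lambda}2\|\psi\|_2^2\le\langle\psi,(I-M)\psi\rangle\le\langle\psi,(I-M)g\rangle\le\langle\psi,\bar x\rangle\le\|x\|/5.$$
Thus only $O(\|x\|)$ vertices have $g\ge1/5$. Each of them is an endpoint of at most $\Delta$ units of demand, which proves the claim. $\square$

## 5 Open problems

For general undirected graphs, Theorem 2.1 and [15] place the optimal ratio with dropping between $\Omega(\log n/\log\log n)$ and $O(\log n)$. We conjecture that the lower bound is the truth. Our upper bound uses straight lines and their crossings, and we do not know how to extend it even to all planar graphs.

It would also be interesting to know whether Corollary 3.1 holds up to $m=n$. If so, polynomially many paths would give a constant throughput ratio on the mesh, in contrast with the congestion bound of [6].

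Finally, we have no lower bound for the edge-by-edge model of Remark 1.1 when the oblivious flows are required to be acyclic.

## References

[1] B. Awerbuch, M. T. Hajiaghayi, R. D. Kleinberg, and T. Leighton, *Online client-server load balancing without global information*, SODA 2005.

[2] Y. Bartal and S. Leonardi, *On-line routing in all-optical networks*, Theoretical Computer Science 221 (1999).

[3] C. Busch, M. Magdon-Ismail, and J. Xi, *Optimal oblivious path selection on the mesh*, IEEE Transactions on Computers 57 (2008).

[4] C. Florescu, R. Kyng, M. Probst Gutenberg, and S. Sachdeva, *Optimal electrical oblivious routing on expanders*, arXiv:2406.07252, 2024.

[5] G. Goranci, M. Henzinger, H. Räcke, and A. R. Sricharan, *Single electrical routing is an optimal oblivious routing*, arXiv:2612.36280, 2026.

[6] M. T. Hajiaghayi, R. D. Kleinberg, and T. Leighton, *Semi-oblivious routing: lower bounds*, SODA 2007.

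[7] M. T. Hajiaghayi, R. D. Kleinberg, T. Leighton, and H. Räcke, *New lower bounds for oblivious routing in undirected graphs*, SODA 2006.

[8] J. Kelner and P. Maymounkov, *Electric routing and concurrent flow cutting*, Theoretical Computer Science 412 (2011).

[9] T. Leighton and S. Rao, *Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms*, Journal of the ACM 46 (1999).

[10] R. Lyons, *Random walks, capacity and percolation on trees*, Annals of Probability 20 (1992).

[11] B. M. Maggs, F. Meyer auf der Heide, B. Vöcking, and M. Westermann, *Exploiting locality for data management in systems of limited bandwidth*, FOCS 1997.

[12] P. Mattila, *Orthogonal projections, Riesz capacities, and Minkowski content*, Indiana University Mathematics Journal 39 (1990).

[13] Y. Peres and B. Solomyak, *How likely is Buffon's needle to fall near a planar Cantor set?*, Pacific Journal of Mathematics 204 (2002).

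[14] H. Räcke, *Minimizing congestion in general networks*, FOCS 2002.

[15] H. Räcke, *Optimal hierarchical decompositions for congestion minimization in networks*, STOC 2008.

[16] H. Räcke and A. Rosén, *Distributed online call control on general networks*, SODA 2005.

[17] L. G. Valiant and G. J. Brebner, *Universal schemes for parallel communication*, STOC 1981.

[18] G. Zuzic, B. Haeupler, and A. Roeyskoe, *Sparse semi-oblivious routing: few random paths suffice*, arXiv:2301.06647, 2023.

## A Appendix

*Proof of Corollary 3.1.* Let $\mathbf f$ be uniform on the fixed paths of each pair. Every admissible flow on these paths is allowed in $\mathrm{val}_m(\mathbf f,D)$. So Theorem 2.1 gives the lower bound.

For the upper bound choose $b=\Theta(\log m)$ with $b\le k^{1/3}$ and $\delta=2^{-Cb}\ge m^{-1/4}$. For every pair, sample $m$ paths independently from $\mathbf f^b$.

Let $\Lambda=\lceil1000\ln n\rceil$, and call lengths $z\ge0$ *granular* if $\Lambda z$ is integral. For each integer $N\ge1$, at most $(2n^2)^N$ granular vectors have $\Lambda\|z\|=N$. A pair is *unlucky* for $z$ if $\Pr_{P\sim f^b_{st}}[z(P)\le1/2]\ge\delta$ but none of its samples has $z(P)\le1/2$. Since $\delta m\ge\log^{9/4}n$, the probability that there are at least $N/\Lambda$ unlucky pairs is at most
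$$(n^4e^{-\delta m})^{N/\Lambda}\le n^{-4N}.$$
By a union bound, we can fix the samples so that every granular $z$ has at most $\|z\|$ unlucky pairs.

By duality, the throughput on these paths is the minimum over $x\ge0$ of
$$\|x\|+\sum_{s,t}D_{st}\big(1-\min_Px(P)\big)_+,$$
where $P$ ranges over the samples of $(s,t)$. Given $x$, let the numbers $\Lambda z_e$ be independent Poisson variables with means $\Lambda x_e$. A path with $x(P)\ge3/4$ has $z(P)\le1/2$ with probability at most $e^{-\Lambda/24}$, and there are at most $n^5$ sampled paths. So some outcome has $\|z\|\le2\|x\|$ and has $z(P)>1/2$ for all sampled paths with $x(P)\ge3/4$.

Consider a pair all of whose samples have $x(P)\ge3/4$. It is either unlucky for $z$ or among the exceptional pairs of Lemma 3.1 for $z$. A feasible demand is at most 4 on each pair, so these pairs have total demand $O(\|x\|k/b)$. Every other pair contributes at least $D_{st}/4$. Hence the throughput is $\Omega(|D|b/k)$. $\square$
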